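# MINIMAL LIFTING FOR INEXACT NEWTON-TYPE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an exact Hessian, the Inexact Newton method with Iterated Sensitivities (INIS) converges locally whenever its forward iteration is contractive. To achieve this, it stores and updates one sensitivity vector for each of the $n_{\rm w}$ free variables. This paper asks whether that price is necessary, and what it becomes without adjoints. We consider stationary schemes: continuously differentiable iterations that make a fixed number $N$ of forward or adjoint evaluations of the constraints and their derivatives. Their fixed points must be correct, and every fixed point at a regular solution must be attracting whenever the forward iteration is contractive. Suppose that the number of eliminated variables satisfies $n_{\rm z}\ge 2(N+3)^2+4n_{\rm w}$. Then such a scheme needs either $n_{\rm w}+1$ forward evaluations and one adjoint evaluation, or $(n_{\rm w}+1)(n_{\rm w}+2)/2$ forward evaluations, even if it is given the exact reduced Hessian. Up to lower order terms, it must store $n_{\rm w}+2$ vectors, and $(n_{\rm w}+1)(n_{\rm w}+2)/2$ vectors if it is adjoint-free. INIS attains the first pair of bounds. The second pair is attained by a new adjoint-free method, which preserves the forward contraction rate on nonlinear programs.

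**Key words.** Newton-type methods, Iterated sensitivities, Adjoint-free optimization, Lower bounds

**AMS subject classifications.** 49M15, 90C30, 65Y20

## 1. Introduction.

We study iterative methods for the Nonlinear Programming (NLP) problem

$$\min_{z,w}\ f(z,w)\qquad\text{s.t.}\qquad g(z,w)=0, \tag{1}$$

where $z\in\mathbb R^{n_{\rm z}}$, $w\in\mathbb R^{n_{\rm w}}$ with $n_{\rm w}\ge1$, and $g$ takes values in $\mathbb R^{n_{\rm z}}$. All functions are smooth. Where the Jacobian $g_z$ is invertible, the constraint locally defines a function $z(w)$. Computing it is the *forward problem*, for which we are given an invertible matrix $M\approx g_z$ and the iteration $z^+=z-M^{-1}g(z,w)$. Its iteration matrix and contraction rate at a solution are

$$K=I-M^{-1}g_z,\qquad \kappa_{\rm F}=\rho(K), \tag{2}$$

where $\rho$ is the spectral radius.

A contractive forward iteration need not yield a contractive optimization method. Potschka [13] gave a counterexample for the adjoint-based inexact Newton method. One-shot methods recover convergence by damping the step in $w$ according to further problem data [1, 7, 9]. Quirynen, Gros and Diehl [14] instead lift the iteration by an approximation of the sensitivity matrix $D=g_z^{-1}g_w$. With an exact Hessian, their INIS method has the local rate $\kappa_{\rm F}$ on every regular problem. They also propose an adjoint-free variant (AF-INIS), and show that it preserves this rate for quadratic programs but not for general NLPs.

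The lifting is expensive when $n_{\rm z}$ is large, since it adds $n_{\rm w}$ vectors of that length. One might hope to replace them by a few inner iterations, a filter on past iterates, or a better preconditioner. This leads to our question: *which quantities must a method iterate in order to inherit local convergence from the forward problem?*

Minimal lifting results are known for resolvent splitting [15, 10]. Lower bounds on the order of first-order algorithms are derived in [12], using the internal model principle [5]. Lower bounds for matrix-vector algorithms with and without transposes are studied in [3, 8]. These works treat other problem classes. For problem (1), we know only of sufficient conditions and counterexamples for individual methods.

### 1.1. Contributions and Outline.

We answer the question for stationary schemes (Definition 1), under the requirement of unconditional contraction (Definition 2). Let

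$$n_2=\tfrac12(n_{\rm w}+1)(n_{\rm w}+2).$$

If a scheme makes $N$ evaluations per iteration and $n_{\rm z}\ge2(N+3)^2+4n_{\rm w}$, the minimal costs are as follows (Theorem 14).

| | Evaluations per iteration | Stored numbers, to leading order | Attained by |
|---|---|---|---|
| Adjoints allowed | $n_{\rm w}+2$ | $(n_{\rm w}+2)\,n_{\rm z}$ | INIS [14] |
| Adjoint-free | $n_2$ | $n_2\,n_{\rm z}$ | Algorithm 1 |

The counts follow from a converse of the INIS contraction theorem (Theorem 7). Under nondegeneracy conditions on the problem, the evaluations made at a fixed point must contain the exact first-order sensitivity equations. They must also contain either the exact multiplier or all second-order sensitivity equations. The storage bound shows that these quantities cannot be recomputed by extra inner iterations, within the stated range of $N$.

Two ideas in the proof are borrowed. As in [15, 10], we change the problem without changing what the algorithm sees at a fixed point. As in McMullen's work on root-finding [11], we use that stability throughout an algebraic family forces the eigenvalues to be constant. The main additional ingredient is a rank argument (Lemma 9), which applies to schemes with any amount of memory.

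Section 2 defines the class of schemes. Section 3 presents and analyzes the adjoint-free method. Section 4 proves the converse theorem, and Section 5 derives the bounds on work and storage. Section 6 concludes.

## 2. Stationary Newton-Type Schemes.

Write $y=(z,w)$ and $\mathcal L=f+\mu^\top g$. At a Karush-Kuhn-Tucker (KKT) point $y^\star$ with invertible $g_z$, define

$$\mu^\star=-g_z^{-\top}\nabla_zf,\qquad Z=\begin{bmatrix}-g_z^{-1}g_w\\ I\end{bmatrix},\qquad H=Z^\top\nabla_y^2\mathcal L\,Z.$$

The reduced Hessian $H$ is the Hessian of $f(z(w),w)$. We call $y^\star$ a *regular solution* if $H\succ0$. The spectrum of a matrix is denoted by $\sigma(\cdot)$.

### 2.1. Forward and Adjoint Calls.

Fix any integer $m\ge2$. An algorithm accesses $g$ in two ways.

- A *forward call* specifies a point $\hat y$ and coefficients $c_\alpha$. These define a functional $\ell(\phi)=\sum_{|\alpha|\le m}c_\alpha\partial^\alpha\phi(\hat y)$ on scalar functions. The call returns $\ell(g)\in\mathbb R^{n_{\rm z}}$, taken componentwise.
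- An *adjoint call* specifies a point $\hat y$ and a weight $\omega\in\mathbb R^{n_{\rm z}}$. It returns all partial derivatives of $\omega^\top g$ at $\hat y$, up to order $m$.

For example, a residual or a directional derivative costs one forward call. The gradient and the Hessian of $\mathcal L$ together cost one adjoint call. All other operations are free.

**DEFINITION 1.** *A stationary scheme has a state $x\in\mathbb R^d$ that includes $y$, and a parameter $B\in\mathbb R^{n_{\rm w}\times n_{\rm w}}$ that is symmetric positive definite. One iteration makes $p$ forward and $q$ adjoint calls in a fixed order, with $N=p+q$. The arguments $\xi_i$ of the calls and the new state are*

$$\xi_i=Q_i(x,a_1,\dots,a_{i-1},B),\qquad x^+=\Psi(x,a_1,\dots,a_N,B), \tag{3}$$

*where $a_i$ is the answer to call $i$. The maps $Q_i$ and $\Psi$ are continuously differentiable on open sets. They may depend on $f$ and $M$ in any way, but not on $g$.*

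The parameter $B$ lets us give the exact reduced Hessian to the scheme for free. The lower bounds are therefore not caused by ignorance of $H$.

### 2.2. Unconditional Contraction.

Let $J=\partial x^+/\partial x$ denote the iteration matrix at a fixed point. If $\rho(J)<1$, the iteration converges locally with asymptotic rate $\rho(J)$.

**DEFINITION 2.** *A scheme is consistent if, for all $g$ and $B$, the $y$-component of every fixed point is feasible, and is a KKT point whenever $g_z$ is invertible there.*

*A consistent scheme is unconditionally contractive if the following holds for every $g$ and every regular solution $y^\star$ with $\kappa_{\rm F}<1$. For $B=H$, there is a fixed point with $y$-component $y^\star$, and every such fixed point satisfies $\rho(J)<1$.*

The definition asks for no particular rate. INIS has the state $(y,\mu,D)$, and it evaluates $g$, the columns of $g_zD-g_w$, and the derivatives of $\mathcal L$. In our terminology, its contraction theorem reads as follows.

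**THEOREM 3** ([14, Section 3]). *INIS with the exact Hessian is an unconditionally contractive scheme with $p=n_{\rm w}+1$, $q=1$ and $d=(n_{\rm w}+2)n_{\rm z}+n_{\rm w}$. At a regular solution, $\sigma(J)\subseteq\{0\}\cup\sigma(K)$ and $\rho(J)=\kappa_{\rm F}$.*

**REMARK 4.** Definition 1 covers multi-step one-shot methods, momentum and other smooth filters, and finite differences. It also covers periodic update schedules, with one period counted as one iteration. It does not cover rules that are nondifferentiable at the fixed point, as line searches, secant updates and tolerance-based inner loops typically are. Nor does it cover damping based on further knowledge of $g$, such as a bound on its curvature.

### 2.3. A Motivating Example.

In the NLP example of [14], AF-INIS is slower than INIS but still converges. It can also diverge, with an exact Hessian and an arbitrarily good forward iteration. Take $M=I$, $0<\kappa<1$, $t\in\mathbb R$, and

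$$f=z_1+z_2+\tfrac12w^2,\qquad g=\begin{bmatrix}(1-\kappa)(z_1-\frac t2w^2)\\ z_2+\frac t2w^2\end{bmatrix}. \tag{4}$$

The reduced objective is $\frac12w^2$, and $\kappa_{\rm F}=\kappa$. At the solution, $\nabla^2_y\mathcal L=\nabla^2 f$. With this Hessian, AF-INIS updates $w$ and $D$ by

$$\begin{bmatrix}w\\D_1\\D_2\end{bmatrix}^+=\begin{bmatrix}0&1&1\\-(1-\kappa)t&\kappa&0\\t&0&0\end{bmatrix}\begin{bmatrix}w\\D_1\\D_2\end{bmatrix}.$$

The determinant is $-\kappa t$, so the iteration is unstable for $|t|>1/\kappa$. A step in $w$ moves the target of $D$, and the resulting error in $D$ feeds back into $w$.

## 3. Adjoint-Free INIS with Second-Order Sensitivities.

This feedback disappears if the change in $D$ is predicted. Let $D_i(w)=-\partial z/\partial w_i$ and $E_{ij}(w)=\partial D_i/\partial w_j$. Differentiating $g(z(w),w)=0$ gives

$$g_zD_i=g_{w_i},\qquad g_zE_{ij}=g_{yy}[Z_i,Z_j], \tag{5}$$

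where $Z_i$ is the $i$th column of $Z$.

### 3.1. Implementation.

Algorithm 1 iterates on both equations in (5). Iterated second derivatives appear in [6], and tangent predictors for $z$ appear in [2, 14]. The essential term here is the predictor for $D$ in step 3.

---

**Algorithm 1** One iteration of second-order AF-INIS.

**Input:** $\bar y=(\bar z,\bar w)$, $\bar D$, and $\bar E_{ij}=\bar E_{ji}$. Set $\bar Z^\top=[-\bar D^\top,\ I]$ and evaluate all functions at $\bar y$.

1. Form $\tilde H_{ij}=\bar Z_i^\top\nabla^2f\,\bar Z_j-f_z\bar E_{ij}$ and solve $\tilde H\Delta w=-\bar Z^\top\nabla f$.
2. $\Delta z=-M^{-1}g-\bar D\Delta w$.
3. $\Delta D_i=-M^{-1}(g_z\bar D_i-g_{w_i})+\sum_j\bar E_{ij}\Delta w_j$.
4. $\Delta E_{ij}=-M^{-1}\big(g_z\bar E_{ij}-g_{yy}[\bar Z_i,\bar Z_j]\big)$ for $i\le j$.

**Output:** $\bar y+\Delta y$, $\bar D+\Delta D$ and $\bar E+\Delta E$.

---

The method uses no multipliers. It makes $n_2$ forward calls, each followed by one solve with $M$.

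### 3.2. Local Contraction Theorem.

**THEOREM 5.** *Algorithm 1 is an unconditionally contractive scheme with $p=n_2$, $q=0$ and $d=n_2n_{\rm z}+n_{\rm w}$. At a regular solution, $\sigma(J)=\{0\}\cup\sigma(K)$, and hence $\rho(J)=\kappa_{\rm F}$.*

*Proof.* The fixed points are characterized by $g=0$, $\bar Z^\top\nabla f=0$ and (5). This gives consistency, and a unique fixed point at each regular solution. There, $\tilde H=H$ by the chain rule.

Use the local coordinates

$$e_z=\bar z-z(\bar w),\quad e_D=\bar D-D(\bar w),\quad e_w=\bar w-w^\star,\quad e_E=\bar E-E(w^\star).$$

To first order, the predictors in steps 2 and 3 cancel the changes in $z(\bar w)$ and $D(\bar w)$. The linearized iteration is therefore

$$\begin{bmatrix}e_z\\e_D\\e_w\\e_E\end{bmatrix}^+=\begin{bmatrix}K&0&0&0\\ *&I\otimes K&0&0\\ *&*&I-\tilde H^{-1}H&0\\ *&*&*&I\otimes K\end{bmatrix}\begin{bmatrix}e_z\\e_D\\e_w\\e_E\end{bmatrix}.$$

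The third diagonal block is zero, which proves the claim. ∎

**REMARK 6.** The proof needs only invertibility of $H$. Further constraints $h(z,w)=0$ can thus be handled by applying Algorithm 1 to $f+\nu^\top h$, with free variables $(w,\nu)$. The sensitivities with respect to $\nu$ vanish and need not be stored.

## 4. Necessity of the Sensitivities.

Consider a fixed point $x^\star$ of a scheme at a regular solution $y^\star$, with $B=H$. The calls made there define three spaces:

- $\mathcal F$, the span of the functionals used in the forward calls;
- $\mathcal A\subseteq\mathbb R^{n_{\rm z}}$, the span of the answers to the forward calls;
- $\mathcal W\subseteq\mathbb R^{n_{\rm z}}$, the span of the weights used in the adjoint calls.

The problem itself defines the *sensitivity functionals*

$$\delta_\alpha(\phi)=\partial_w^\alpha\big[\phi(z(w),w)\big]_{w=w^\star},\qquad \mathcal S_j=\operatorname{span}\{\delta_\alpha:|\alpha|\le j\}.$$

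Testing on monomials in $w$ shows that $\dim\mathcal S_1=n_{\rm w}+1$ and $\dim\mathcal S_2=n_2$. For $|\alpha|\le2$, the identities $\delta_\alpha(g)=0$ are the forward equation and (5). Set

$$n_0=(N+3)^2+2n_{\rm w}.$$

**THEOREM 7** (Converse of the INIS theorem). *Consider an unconditionally contractive scheme with $n_{\rm z}\ge(N+3)^2$. Let $y^\star$ be a regular solution with $\kappa_{\rm F}<1$ and $\mu^\star\ne0$, at which all eigenvalues of $K$ are simple. The following holds at every corresponding fixed point.*

1. *Either $\mu^\star\in\mathcal W$ or $\mathcal S_2\subseteq\mathcal F$.*
2. *If the rank and the nullity of $\nabla_z^2\mathcal L$ are both at least $n_0$, then $\mathcal S_1\subseteq\mathcal F$.*

The condition in part 2 holds, for example, when $g$ is affine in $z$ and a least squares objective observes many, but far from all, components of $z$.

For the proof we assume $w^\star=0$ and $M=I$. The latter is achieved by replacing $g$ with $M^{-1}g$, and transforming answers and weights accordingly. Derivatives are taken at $y^\star$ unless stated otherwise. The parameter $B=H$ stays fixed throughout this section.

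### 4.1. Invisible Perturbations.

Let $\mathcal N$ be the space of smooth scalar functions annihilated by $\mathcal F$. By linear algebra, $\mathcal S_j\subseteq\mathcal F$ holds if and only if $\mathcal S_j$ annihilates $\mathcal N$. Note that $b^\top g\in\mathcal N$ whenever $b\perp\mathcal A$.

Let $V$ be a matrix with columns in $\mathcal W^\perp$, and let $\varphi$ be a vector of functions in $\mathcal N$. For any matrix $X$, replacing $g$ by

$$g+VX\varphi \tag{6}$$

changes none of the answers at $x^\star$, by induction over the calls. Hence $x^\star$ remains a fixed point. We call such a perturbation *invisible*. Since $\mathcal W^\perp\neq\{0\}$, consistency implies

$$\phi(y^\star)=0\qquad\text{for all }\phi\in\mathcal N. \tag{7}$$

The iteration matrix $J(X)$ at $x^\star$ does change. Let $\chi(X,s)=\det(I-sJ(X))$.

**LEMMA 8.** *The entries of $J(X)$ are polynomials in $X$. Moreover, $\chi=\det\Lambda$ for a matrix of the form*

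$$\Lambda(X,s)=\Lambda_0(s)+\sum_{i=1}^NL_iX^{(i)}R_i, \tag{8}$$

*where $L_i,R_i$ are constant, $X^{(i)}=X$ for a forward call, and $X^{(i)}=X^\top$ for an adjoint call.*

*Proof.* Let $G$ be the block diagonal matrix with blocks $\partial a_i/\partial\xi_i$. Linearizing (3) gives

$$J=\Psi_x+\Psi_a(I-GQ_a)^{-1}GQ_x. \tag{9}$$

Only $G$ depends on $X$. The matrix $GQ_a$ is strictly block lower triangular, so $(I-GQ_a)^{-1}$ is a polynomial in $G$ and has determinant one. Taking a Schur complement shows that $\chi=\det\Lambda$ for

$$\Lambda=\begin{bmatrix}I-s\Psi_x&-s\Psi_a\\-GQ_x&I-GQ_a\end{bmatrix}.$$

For a forward call, the perturbation adds $VX\,\partial_\xi\ell(\varphi)$ to the corresponding block of $G$. For an adjoint call, it adds $\Phi(\hat y)X^\top V^\top\omega$ to the answer, where $\Phi$ collects the derivatives of $\varphi$. Since $V^\top\omega=0$ at the fixed point, it adds $\Phi(\hat y)X^\top V^\top\partial_\xi\omega$ to the block of $G$. This gives (8). ∎

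### 4.2. A Rank Argument.

Set $r=N^2+2$. We take $X=[T-I,\ v]$, with $T\in\mathbb R^{r\times r}$ and $v\in\mathbb R^r$, and write $\chi(T,v,s)$. The next lemma says that, with only $N$ calls, $\chi$ cannot depend on $v$ through the first entry of $T^{-1}v$ alone unless it is independent of $v$ at $T=I$.

**LEMMA 9.** *Suppose that $\chi(T,Tu,s)=\chi(T,0,s)$ for all $s$, all $T$ near $I$, and all $u$ with $u_1=0$. Then $\chi(I,v,s)=\chi(I,0,s)$ for all $v$ and $s$.*

*Proof.* The hypothesis is a polynomial identity, so it holds for all $T$. Fix the first column of $T$ by writing $T=[e_1,\ T']$, and consider the square matrix $Y=[v,\ T']$.

Choose any radius $\varrho>0$. Since $\chi=1$ at $s=0$, the function

$$\Omega(Y)=\log\chi(T,v,s)-\log\chi(T,0,s)$$

is smooth on the ball $\|Y\|_{\rm F}\le\varrho$ for all sufficiently small real $s$. It vanishes when $v$ lies in the range of $T'$. Such matrices $Y$ are dense among the singular matrices, so $\Omega$ vanishes at every singular $Y$ in the open ball.

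By (8), the difference $\Lambda(T,v,s)-\Lambda(T,0,s)$ has rank at most $N$. The same is then true of

$$\Delta=\Lambda(T,v,s)^{-1}-\Lambda(T,0,s)^{-1}.$$

A variation of $T'$ changes both matrices $\Lambda$ by the same amount $\mathrm d\Lambda$, so $\mathrm d\Omega=\operatorname{tr}(\Delta\,\mathrm d\Lambda)$. Thus $\nabla_{T'}\Omega$ is a submatrix of a sum of $N$ terms, each equal to $R_i\Delta L_i$ or its transpose. It follows that

$$\operatorname{rank}\nabla_{T'}\Omega\le N^2\quad\text{throughout the ball}. \tag{10}$$

Suppose that $\Omega$ is not identically zero. Then $\Omega(Y)^2(\varrho^2-\|Y\|_{\rm F}^2)$ has a positive maximum at an interior point $Y$. There $\Omega\ne0$, so $Y$ is invertible. Stationarity gives

$$\nabla\Omega=\frac{\Omega}{\varrho^2-\|Y\|_{\rm F}^2}\,Y.$$

Hence $\nabla_{T'}\Omega$ is a nonzero multiple of $T'$ and has rank $r-1=N^2+1$. This contradicts (10).

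Since $\varrho$ was arbitrary, the conclusion holds for each $v$ and all small $s$. Both sides are polynomials in $s$, so it holds for all $s$. ∎

We apply the lemma to the following family of problems. Let $U$ be a $g_z$-invariant subspace with $U\cap\mathcal A=\{0\}$. Let $V$ have $r$ independent columns $v_1,\dots,v_r$ in $U\cap\mathcal W^\perp$. Let $\phi\in\mathcal N$ satisfy $\phi_zU=\{0\}$, and define

$$g^u=g-Vu\,\phi,\qquad u\in\mathbb R^r. \tag{11}$$

The matrices $g^u_z$ and $g_z$ agree on $U$ and induce the same map on the quotient by $U$. In particular, $g_z^u$ is invertible. The perturbation is invisible, so by consistency $y^\star$ is a KKT point for $g^u$. Denote its multiplier by $\mu^u$ and its reduced Hessian by $H^u$.

**PROPOSITION 10.** *Suppose that $H^u=H+u_1^jS$ for all $u$, where $j\in\{1,2\}$ and $S$ is symmetric. Suppose also that some vector $v_*$ satisfies $v_*^\top\mu^u=1$ for all $u$. Then $S=0$.*

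*Proof.* Choose a left inverse $V^\dagger$ of $V$ that vanishes on $\mathcal A$. The functions

$$g^{T,v}=g+V(T-I)V^\dagger g-Vv\,\phi$$

have the form (6), with $X=[T-I,\ v]$. With $P_T=I+V(T-I)V^\dagger$, we have $g^{T,Tu}=P_T\,g^u$.

For $T$ near $I$, the matrix $P_T$ is invertible, so this constraint defines the same NLP as $g^u$. If $u_1=0$, then $y^\star$ is a regular solution with reduced Hessian $H=B$. The Jacobian $P_Tg_z^u$ leaves $U$ invariant. It agrees with $P_Tg_z$ on $U$ and with $g_z$ on the quotient. Its spectrum is therefore independent of $u$, and $\kappa_{\rm F}<1$ for all $u$ when $T$ is near $I$.

Unconditional contraction now gives $\rho(J)<1$ on the whole hyperplane $u_1=0$. The coefficients of $\chi(T,Tu,\cdot)$ are then bounded polynomials on that hyperplane, so they are constant:

$$\chi(T,Tu,s)=\chi(T,0,s)\qquad\text{whenever }u_1=0. \tag{12}$$

Let $J_t$ be the iteration matrix for $g^{te_1}$. By Lemma 9, $\det(I-J_t)=\det(I-J_0)\ne0$ for all $t$. Thus $(I-J_t)^{-1}$ is a polynomial in $t$.

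Fix $\pi\in\mathbb R^{n_{\rm w}}$ and consider the constraint $g^{te_1}+\varepsilon v_*\pi^\top w$. For each $t$, the implicit function theorem continues $x^\star$ to a fixed point for small $\varepsilon$. Its derivative at $\varepsilon=0$ is

$$\dot x=(I-J_t)^{-1}\Psi_a(I-GQ_a)^{-1}\hat a,$$

where $\hat a$ collects the answers that the calls at $x^\star$ return for the function $v_*\pi^\top w$. So $\dot x$ is a polynomial in $t$.

By consistency, the $w$-component of the fixed point is stationary for the perturbed reduced objective. The $\varepsilon$-derivative of that objective is $v_*^\top\mu(w)\,\pi^\top w$, where $\mu(w)$ is the adjoint solution at $w$. Its gradient at $w=0$ is $\pi$. Differentiating the stationarity condition gives

$$(H+t^jS)\,\dot w=-\pi.$$

Since $\pi$ is arbitrary, $H+t^jS$ has a polynomial inverse and hence a constant determinant. As $H\succ0$ and $S$ is symmetric, this forces $S=0$. ∎

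### 4.3. Invariant Subspaces.

It remains to construct $U$, $V$ and $\phi$.

**LEMMA 11.** *Let $A$ be a real matrix with simple eigenvalues, and let $\mathcal B$ be a subspace. Then $A$ has a real invariant subspace of codimension at most $2\dim\mathcal B$ that meets $\mathcal B$ only in zero.*

*Proof.* Choose $\dim\mathcal B$ left eigenvectors that are independent as functionals on the complexification of $\mathcal B$. Take the real vectors that they annihilate. ∎

The next lemma removes a degenerate position of the multiplier.

**LEMMA 12.** *Under the hypotheses of Theorem 7, suppose that $\mu^\star\notin\mathcal W$. There are arbitrarily small invisible perturbations of the form $\tilde g=(I+\varepsilon v_0b^\top)g$ whose multiplier $\tilde\mu$ has the following property: no vector in $\tilde\mu+\mathcal W$ lies in a $\tilde g_z^\top$-invariant subspace of dimension at most $2p$.*

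*Proof.* Put $A=g_z^\top$ and choose $v_0\perp\mathcal W$ with $v_0^\top\mu^\star=1$. Apply Lemma 11 to

$$\mathcal B=\sum_{k=0}^{2p}A^k(\mathbb R\mu^\star+\mathcal W)$$

to obtain an $A$-invariant subspace $U'$. The space $U'\cap\mathcal A^\perp\cap v_0^\perp$ has dimension at least

$$n_{\rm z}-2(2p+1)(q+1)-p-1>2p,$$

because $2(2p+1)(q+1)\le(N+\frac32)^2$. The matrix $A$ has only finitely many invariant subspaces. We can therefore choose $b$ in this space outside all invariant subspaces of dimension at most $2p$.

For $\varepsilon\neq0$, the perturbation is invisible, and

$$\tilde A:=\tilde g_z^\top=A+\varepsilon Ab\,v_0^\top,\qquad\tilde\mu=\mu^\star-\varepsilon b.$$

Suppose that $\nu=\nu_0-\varepsilon b$, with $\nu_0\in\mu^\star+\mathcal W$, lies in an $\tilde A$-invariant subspace of dimension at most $2p$. Since $\tilde A$ is invertible, $\nu$ is a combination of $\tilde A\nu,\dots,\tilde A^{2p}\nu$. By induction,

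$$\tilde A^k\nu\in A^k\nu_0+\operatorname{span}\{Ab,\dots,A^kb\},\qquad k\ge1.$$

Hence $b\in\mathcal B+\operatorname{span}\{Ab,\dots,A^{2p}b\}$. All vectors $A^kb$ lie in $U'$, which meets $\mathcal B$ only in zero. So $b\in\operatorname{span}\{Ab,\dots,A^{2p}b\}$, contrary to the choice of $b$. ∎

### 4.4. Proof of Theorem 7.

If $\mu^\star\notin\mathcal W$, we first replace $g$ by the function from Lemma 12. This leaves $x^\star$, $H$, $\mathcal F$, $\mathcal A$, $\mathcal W$ and $\mathcal S_j$ unchanged. For small $\varepsilon$, it also preserves $\kappa_{\rm F}<1$ and the simplicity of the eigenvalues.

Lemma 11 gives a $g_z$-invariant subspace $U$ of codimension at most $2p$ with $U\cap\mathcal A=\{0\}$. The codimension of $U\cap\mathcal W^\perp$ is at most $2N$, so its dimension is at least $r$.

Let $\phi\in\mathcal N$. Since $g_zU=U$ and $U\cap\mathcal A=\{0\}$, there is $b\perp\mathcal A$ such that $b^\top g_z$ agrees with $\phi_z$ on $U$. Subtracting $b^\top g$ from $\phi$ changes no $\delta_\alpha(\phi)$. We may thus assume $\phi_zU=\{0\}$. By (7), $\phi(y^\star)=0$. Let $\beta=Z^\top\nabla\phi$ and $\Sigma$ denote the gradient and Hessian of $\phi(z(w),w)$ at $w=0$.

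*Part 1.* Suppose that $\mu^\star\notin\mathcal W$. We must show that $\beta=0$ and $\Sigma=0$.

The space $U^\perp$ is $g_z^\top$-invariant and has dimension at most $2p$. By Lemma 12, $\mu^\star\notin\mathcal W+U^\perp$. Hence $\mu^\star$ does not vanish on $U\cap\mathcal W^\perp$, and we can choose $V$ with $V^\top\mu^\star=e_1$.

Restricting the adjoint equation of (11) to $U$ shows that $\mu^u$ and $\mu^\star$ agree on $U$. Thus $V^\top\mu^u=e_1$, and the Lagrangian of the perturbed problem is

$$\mathcal L^u=f+(\mu^u)^\top g-u_1\phi.$$

It is stationary at $y^\star$. Multiplying its gradient by $Z^\top$ gives $u_1\beta=0$ for all $u$, so $\beta=0$.

Consequently $g^u_yZ=0$ and $H^u=Z^\top\nabla^2\mathcal L^uZ$. Because $\mathcal L^u$ is stationary, this matrix is the Hessian of

$$\mathcal L^u(z(w),w)=f(z(w),w)-u_1\phi(z(w),w).$$

Hence $H^u=H-u_1\Sigma$. Proposition 10, with $v_*=v_1$, gives $\Sigma=0$.

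*Part 2.* By part 1 we may assume $\mu^\star\in\mathcal W$. We must show that $\beta=0$.

Now $V^\top\mu^\star=0$ for any admissible $V$. The perturbation (11) therefore changes neither the multiplier nor the Lagrangian. The null space basis becomes

$$Z^u=Z+\begin{bmatrix}\zeta\\0\end{bmatrix}\beta^\top,\qquad\zeta=g_z^{-1}Vu\in U,$$

as one checks from $\phi_z\zeta=0$. Consider the subspace

$$\mathcal E=\{\zeta:\ g_z\zeta\in U\cap\mathcal W^\perp,\ \ Z^\top\mathcal L_{yz}\,\zeta=0\},$$

whose codimension is at most $c=2N+n_{\rm w}$.

The rank of $\nabla_z^2\mathcal L$ exceeds $2c$, so its quadratic form does not vanish on $\mathcal E$. Choose $\zeta_1\in\mathcal E$ with $\theta=\zeta_1^\top\nabla_z^2\mathcal L\,\zeta_1\ne0$. The nullity is at least $c+r-1$, so we can choose independent $\zeta_2,\dots,\zeta_r$ in $\mathcal E\cap\ker\nabla_z^2\mathcal L$. With $v_k=g_z\zeta_k$, we obtain

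$$H^u=(Z^u)^\top\nabla^2_y\mathcal L\,Z^u=H+u_1^2\,\theta\beta\beta^\top.$$

Proposition 10, with $v_*=\mu^\star/\|\mu^\star\|^2$, gives $\beta=0$. ∎

**REMARK 13.** Contraction was used only to obtain $\det(I-J_0)\neq0$ and (12). Both also follow from a local hypothesis: $\sigma(J)\subseteq\{0\}\cup\sigma(K)$ for all nearby problems that have the fixed point $x^\star$ and the reduced Hessian $H$. Indeed, the eigenvalues then lie in a finite set independent of $u$. This gives (12) for small $u$, and hence for all $u$. So Theorem 7 also holds for a consistent scheme that reproduces the INIS eigenspectrum merely near one problem.

## 5. Minimal Work and Storage.

A general-purpose method defines a scheme for every objective. For a lower bound it suffices to consider one, and we take

$$f(z,w)=\tfrac12\|Cz-e_1\|^2+\tfrac12\|w\|^2,\qquad C=[\,I_{n_0},\ 0\,]. \tag{13}$$

**THEOREM 14** (Minimal lifting). *Let $n_{\rm z}\ge2n_0=2(N+3)^2+4n_{\rm w}$. Every unconditionally contractive scheme for the objective (13) satisfies*

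$$\big(p\ge n_{\rm w}+1\ \text{ and }\ q\ge1\big)\qquad\text{or}\qquad p\ge n_2, \tag{14}$$

*and its state dimension satisfies*

$$d\ \ge\ c\,(n_{\rm z}-N)-\tfrac12n_{\rm w}(n_{\rm w}+1),\qquad c=\begin{cases}n_{\rm w}+2,&q\ge1,\\ n_2,&q=0.\end{cases} \tag{15}$$

*Proof.* Assume again that $M=I$. Let $\psi(y)$ list the components of $z$, followed by the monomials in $w$ of degree at most two. Consider the constraints $g=\Gamma\psi$ for $\Gamma$ near $[\,I-K_0,\ 0\,]$, where $K_0$ is diagonal with distinct entries in $(0,1)$.

At the center of this family, $y^\star=0$ is a regular solution with $H=I$ and $\mu^\star\ne0$. Throughout the family, $\nabla_z^2\mathcal L=C^\top C$. All hypotheses of Theorem 7 therefore hold on a neighborhood. Since $\dim\mathcal F\le p$ and $\mu^\star\neq0$, this proves (14).

For (15), set $B=H(\Gamma)$. The implicit function theorem gives a $C^1$ family of fixed points $x(\Gamma)$. By consistency, their $y$-components are the regular solutions near zero.

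A forward call returns $a_i=\Gamma t_i$, where $t_i=\ell_i(\psi)$. The answer to an adjoint call is a smooth function of its evaluation point and of $\Gamma^\top\omega_i$. Put $b_i=g_z^\top\omega_i$. Consider the sequence of forward answers $a_i$, and the sequence consisting of $\nabla_zf$ followed by the $b_i$. By lower semicontinuity of rank, all initial segments of both sequences have constant rank on some open subset of the neighborhood. Fix $\Gamma$ in this subset.

*Critical calls.* A forward call is *critical* if $t_i$ is not in the span of its predecessors, while $a_i$ is in the span of its predecessors. The number of critical forward calls is

$$\dim\big(\operatorname{span}\{t_i\}\cap\ker\Gamma\big).$$

The vectors $\delta_\alpha(\psi)$ with $|\alpha|\le2$ are independent and lie in $\ker\Gamma$. If $\mathcal S_2\subseteq\mathcal F$, there are thus at least $n_2$ critical forward calls.

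Otherwise, Theorem 7 gives at least $n_{\rm w}+1$ critical forward calls, and $\mu^\star\in\mathcal W$. In this case we also declare critical the first adjoint call $i$ at which $\mu^\star$ enters the span of the weights. Its weight $\omega_i$ is not in the span of the earlier weights. Since $g_z^\top\mu^\star=-\nabla_zf$, the vector $b_i$ lies in the span of $\nabla_zf$ and the earlier $b$'s.

As $n_2\ge n_{\rm w}+2$, there are at least $c$ critical calls in either case.

*Variations.* To each critical call we assign a variation of $\Gamma$.

- For a forward call, take $v_i\eta_i^\top$. Here $\eta_i$ is fixed, with $\eta_i^\top t_i=1$ and $\eta_i$ orthogonal to the earlier $t$'s. The vector $v_i$ ranges over $(\mathcal A+\mathcal W)^\perp$.
- For the adjoint call, take $\eta_i[\,v_i^\top,\ 0\,]$. Here $\eta_i$ is fixed, with $\eta_i^\top\omega_i=1$ and $\eta_i$ orthogonal to the earlier weights. The vector $v_i$ ranges over all vectors orthogonal to $g_z^\top\mathcal W$ and to the $z$-parts of all $t$'s.

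Each $v_i$ ranges over a space of dimension at least $n_{\rm z}-N$. Let $\dot\Gamma$ be the sum of these variations. If (15) fails, a dimension count gives vectors $v_i$, not all zero, for which the directional derivatives satisfy $\dot x=0$ and $\dot H=0$.

Let $k$ be the earliest critical call with $v_k\ne0$. By construction, $\dot\Gamma t_i=0$ for each forward call $i<k$, and $\dot\Gamma^\top\omega_i=0$ for each adjoint call $i<k$. Induction in (3) shows that the answers to calls $1,\dots,k-1$ and the arguments of calls $1,\dots,k$ all have derivative zero.

Suppose that call $k$ is a forward call. Then $\dot a_k=\dot\Gamma t_k=v_k$. By constancy of the ranks, $a_k$ is locally a combination of earlier answers with $C^1$ coefficients. These answers have derivative zero, so differentiation gives $v_k\in\mathcal A$. This contradicts $0\ne v_k\perp\mathcal A$.

Suppose instead that call $k$ is the adjoint call. Then $\dot b_k=v_k$, while $\nabla_zf$ and the earlier $b_i$ have derivative zero. The same argument places $v_k$ in their span, which is contained in $g_z^\top\mathcal W$. This is again a contradiction. ∎

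By Theorems 3 and 5, both alternatives in (14) are attained exactly. The same two methods attain (15) up to an additive term $O(cN)$. In the stated range of $N$, this is a fraction $O(n_{\rm z}^{-1/2})$ of their storage.

**REMARK 15.** Some restriction on $N$ is necessary. With $n_{\rm z}+n_{\rm w}+1$ forward calls, a scheme can evaluate $g$ and its whole Jacobian. It can then take reduced Newton steps with the Hessian $B$ while storing only $y$. Our proof covers $N$ up to the order of $\sqrt{n_{\rm z}}$, and we leave the intermediate range open.

## 6. Conclusions.

Among stationary schemes whose number of calls is small relative to $\sqrt{n_{\rm z}}$, unconditional contraction cannot be obtained more cheaply than by INIS. Its number of calls is minimal, and its storage is minimal to leading order. Without adjoints, the same guarantee requires all second-order sensitivities, and Algorithm 1 shows that these suffice. Although the lower bounds assume only convergence, both optimal methods achieve the full rate of the forward problem. A cheaper method must give up the guarantee, use further knowledge of the constraints, or leave the class of differentiable stationary iterations.

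## REFERENCES

[1] M. Bonazzoli, H. Haddar, and T. A. Vu, *Convergence analysis of multi-step one-shot methods for linear inverse problems*, arXiv:2207.10372, 2022.

[2] T. F. Chan, *An approximate Newton method for coupled nonlinear systems*, SIAM J. Numer. Anal., 22 (1985), pp. 904–913.

[3] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[4] M. Diehl, A. Walther, H. G. Bock, and E. Kostina, *An adjoint-based SQP algorithm with quasi-Newton Jacobian updates for inequality constrained optimization*, Optim. Methods Softw., 25 (2010), pp. 531–552. (Background on the adjoint-based inexact Newton method.)

[5] B. A. Francis and W. M. Wonham, *The internal model principle of control theory*, Automatica, 12 (1976), pp. 457–465.

[6] A. Griewank and C. Faure, *Reduced functions, gradients and Hessians from fixed-point iterations for state equations*, Numer. Algorithms, 30 (2002), pp. 113–139.

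[7] A. Griewank, *Projected Hessians for preconditioning in one-step one-shot design optimization*, in Large-Scale Nonlinear Optimization, Springer, 2006, pp. 151–171.

[8] D. Halikias, M. E. Hochstenbach, and A. Townsend, *Transpose-free linear algebra*, arXiv:2606.01335, 2026.

[9] A. Hamdi and A. Griewank, *Reduced quasi-Newton method for simultaneous design and optimization*, Comput. Optim. Appl., 49 (2011), pp. 521–548.

[10] Y. Malitsky and M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, Math. Program., 201 (2023), pp. 231–262.

[11] C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math., 125 (1987), pp. 467–493.

[12] J. Miller, C. Scherer, F. Jakob, and A. Iannelli, *Structure, analysis, and synthesis of first-order algorithms*, arXiv:2603.24795, 2026.

[13] A. Potschka, *A direct method for the numerical solution of optimization problems with time-periodic PDE constraints*, PhD thesis, University of Heidelberg, 2011.

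[14] R. Quirynen, S. Gros, and M. Diehl, *Inexact Newton-type optimization with iterated sensitivities*, SIAM J. Optim., 28 (2018), pp. 74–95.

[15] E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program., 182 (2020), pp. 233–273.
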